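\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\ucbvi}{\texttt{UCBVI}}

\title{The Logarithmic Factor of UCBVI under Adaptive Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the regret bound of \ucbvi{} when the environment is free to pick each initial state after seeing the past. Changing only the bonus, we replace the leading term $24e\sqrt{HSAT}\ln(5HSAT/\delta)$ of Drago, Mussi and Metelli by $60\sqrt{HSAT\ln(40S/\delta)}$, and we divide their lower-order term by about $4H$. We then prove that the remaining logarithm is essentially necessary, even in expectation: every algorithm can be forced to suffer regret $\Omega(\sqrt{HSAT\ln S/\log^*S})$. For large $T$, our bounds determine the minimax regret of this protocol up to a factor $O(\sqrt{\log^*S})$.
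\end{abstract}

\section{Introduction}

We study \emph{finite-horizon tabular RL} with $S$ states, $A$ actions, stage-independent transitions, and $K$ episodes of length $H$, for a total of $T=HK$ steps. The regret of any learner is $\Omega(\sqrt{HSAT})$ in the worst case~\cite{domingues}, and \ucbvi~\cite{azar} attains this rate up to a logarithm. Drago, Mussi and Metelli~\cite[Theorem~2]{drago} tightened its constants, obtaining, with probability $1-\delta$, the bound
\begin{equation}\label{eq:old}
24eL\sqrt{HSAT}+616eH^2S^2AL^2+4e\sqrt{H^2TL},\qquad L=\ln(5HSAT/\delta).
\end{equation}
This bound places no restriction on how the initial states are chosen. In the same generality, \texttt{MVP}~\cite{mvp} lowers the second term to $\widetilde O(HS^2A)$. The smallest logarithmic factor we know of is $\sqrt{\ln(HSA/\delta)\ln(1+T/(SA))}$, achieved by \texttt{EQO}~\cite{eqo,eqoplus}. Recently, \texttt{MORE-UCBVI}~\cite{zamir} removed all logarithms from the leading term of the expected regret. However, it draws the initial states from a fixed distribution, and it addresses stage-dependent transitions, so its rate is $\sqrt H$ times larger than the one sought here.

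In this work, we ask how much of the factor $L$ in~\eqref{eq:old} is needed. We show that \ucbvi{} with a new bonus pays only $\sqrt{\ln(40S/\delta)}$, with no dependence on $T$, $H$ or $A$. We also show that adaptively chosen initial states force every learner to pay this factor, up to $O(\sqrt{\log^*S})$. A logarithm-free version of~\eqref{eq:old} is therefore impossible.

\section{Setting}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. Let $\tw(1)=2$ and $\tw(j+1)=2^{\tw(j)}$. The iterated logarithm is $\log^*n=\min\{j\ge1:\tw(j)\ge n\}$. It is at most $5$ for $n\le2^{65536}$.

\paragraph{Markov Decision Processes.}
The model is that of~\cite{drago}. An MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$, an unknown kernel $P(\cdot|x,a)$, and a known deterministic reward $R(x,a)\in[0,1]$. Neither $P$ nor $R$ depends on the stage. We assume $S,A,H\ge2$. For a policy $\pi:\mathcal S\times[H]\to\mathcal A$, $V^\pi_h(x)$ is the expected reward collected in stages $h,\dots,H$ starting from $x$. We write $\pi^*$ for an optimal policy and $V^*_h,Q^*_h$ for the optimal values, with $V^*_{H+1}=0$.

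\paragraph{Interaction with the Environment.}
In episode $k$, the environment picks $x_{k,1}$ and the learner follows a policy $\pi_k$, which generates states $x_{k,h}$ and actions $a_{k,h}$. The regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big).
\]
The choice of $x_{k,1}$ may depend on the MDP, on past episodes and on private randomness. To measure this freedom, we let $x_{k,1}$ range over a set $\mathcal S_k$, fixed in advance, with $|\mathcal S_k|\le S_0\le S$. The unrestricted protocol of~\eqref{eq:old}, our main concern, is $S_0=S$. A sequence of initial states fixed in advance corresponds to $S_0=1$.

\section{\ucbvi}

We leave Algorithm~1 of~\cite{drago} unchanged. Let $N_k(x,a)$ count the visits to $(x,a)$ before episode $k$, and let $\Ph_k(\cdot|x,a)$ be the empirical law of the next state (zero if there are no visits). Start from $Q_{0,h}=H-h+1$. Before episode $k$, set $V_{k,H+1}=0$ and compute, for $h=H,\dots,1$:
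\begin{align*}
\widetilde Q_{k,h}(x,a)&=R(x,a)+\sum_y\Ph_k(y|x,a)V_{k,h+1}(y)+b_{k,h}(x,a),\\
Q_{k,h}(x,a)&=\min\{Q_{k-1,h}(x,a),\widetilde Q_{k,h}(x,a)\},\qquad V_{k,h}(x)=\max_aQ_{k,h}(x,a).
\end{align*}
The policy $\pi_k$ is greedy with respect to $Q_{k,h}$. The bonus $b_{k,h}\ge0$ is specified next.

\section{A Nearly Tight \ucbvi{} Analysis}

Section~\ref{sec:ub} gives the new bonus and its regret bound (Theorem~\ref{thm:ub}). Section~\ref{sec:lb} shows how little room is left for any other algorithm (Theorem~\ref{thm:lb}).

\subsection{Upper Bound}\label{sec:ub}

\begin{theorem}[Regret of \ucbvi{} under adaptive initial states]\label{thm:ub}
Let $\delta\in(0,1)$, $\ell=\ln(40S_0/\delta)$ and $L=\ln(5HSAT/\delta)$. Run \ucbvi{} with
\[
b_{k,h}(x,a)=\underbrace{\sqrt{\frac{4\widehat\sigma^2}{N}\Big(\ell+\ln_+\frac{HT}{SAN\widehat\sigma^2}\Big)}}_{\textup{\texttt{(A)}}}+\underbrace{\frac{164HSL}{N}}_{\textup{\texttt{(B)}}},
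\]
where $N=\max\{N_k(x,a),1\}$, $\widehat\sigma^2$ is the variance of $V_{k,h+1}$ under $\Ph_k(\cdot|x,a)$, and \textup{\texttt{(A)}} is zero if $\widehat\sigma=0$ or $N_k(x,a)=0$. Then, with probability at least $1-\delta$:
\[
\Reg(K)\le60\sqrt{HSAT\ell}+420HS^2AL^2.
\]
The same bound holds for $\E[\Reg(K)]$.
\end{theorem}

For $S_0=S$, Theorem~\ref{thm:ub} improves each term of~\eqref{eq:old}:
\begin{itemize}
\item in the first, $24eL$ becomes $60\sqrt\ell$, where $60<24e$ and $\ell\le L$;
\item in the second, $616eH^2$ becomes $420H$;
\item the third disappears, so the first term dominates for $T\ge\Omega(HS^3AL^4)$, without the condition $SA\ge H$ of~\cite{drago}.
\end{itemize}
It also improves the order of the leading term of \texttt{EQO}, namely $41\sqrt{HSAT\ln(24HSA/\delta)\ln(1+T/(SA))}$~\cite{eqo}. That result allows more general rewards and has a slightly smaller lower-order term.

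Two ingredients are borrowed. The $\ln_+$ in \texttt{(A)} is the variance-dependent form of the \texttt{MOSS} bonus~\cite{moss} due to Zamir et al.~\cite{zamir}, who also control underestimation in an occupancy-weighted way. Using a quadratic potential in place of exact optimism follows Lee and Oh~\cite{eqo}.

The further difficulty here is that one counter $N_k(x,a)$ serves $H$ value functions with different variances. The usual treatment loses one logarithm in the sum of the bonuses and another in a union bound over stages. We avoid both by chaining over the remaining time (Lemmas~\ref{lem:var} and~\ref{lem:sum}). This uses the bound on each single reward. If only the return is bounded, an unbounded extra factor is necessary even with a fixed initial state~\cite{chen}.

\subsection{Lower Bound}\label{sec:lb}

The term $\ln S_0$ in Theorem~\ref{thm:ub} comes from a sum over the possible initial states. It is not an artifact of the proof.

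\begin{theorem}[Cost of adaptive initial states]\label{thm:lb}
There are universal constants $c,\delta_0>0$ with the following property. Let $S\ge14$, $A\ge2$, $H\ge2\log_AS+6$, $K\ge SA$, $S_0\in[S]$ and $0<\delta\le\delta_0$. For every, possibly randomized, learner there are an MDP and a rule choosing the initial states from a fixed set of at most $S_0$ states such that, with probability greater than $\delta$:
\[
\Reg(K)\ge c\min\bigg\{T,\ \sqrt{HSAT\Big(\ln\frac1\delta+\frac{\ln S_0}{\log^*S_0}\Big)}\bigg\}.
\]
\end{theorem}

Under these conditions and for large $K$, Theorems~\ref{thm:ub} and~\ref{thm:lb} differ by a factor $O(\sqrt{\log^*S_0})$, and by a universal constant when $\delta\le1/S_0$. Taking $\delta=\delta_0$ in both shows that the minimax expected regret of the unrestricted protocol lies between constant multiples of
\[
\sqrt{HSAT\ln S/\log^*S}\qquad\text{and}\qquad\sqrt{HSAT\ln S}.
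\]
Taking $A=S$ and $H=8$ shows that no algorithm can extend the $O(\sqrt{H^3SAK})$ bound of~\cite{zamir} to adaptive initial states.

The construction hides many good actions. After the learner has searched for a while, the environment starts it from a state that cannot reach those already found. Since the MDP is fixed beforehand, it must contain an initial state for every possible set of reachable survivors, so the size of that set must be capped. A fixed cap would let the learner rule out actions by counting. We use a random cap whose law decays like a tower. It reveals little, and its largest value is only $\log^*S_0$.

The navigation trees come from~\cite{domingues}. Withdrawing a good arm after a fixed number of pulls appears in lower bounds for adversarial bandits~\cite{marinov,mset}, and adaptive action sets are known to make linear bandits harder~\cite{jin}. In those problems the adversary designs losses or action sets online, whereas ours can only select an existing state.

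Appendix~\ref{app:not} fixes the notation, Appendix~\ref{app:ev} defines the good event, and Appendix~\ref{app:lem} collects the lemmas. The two theorems are proved in Appendices~\ref{app:ub} and~\ref{app:lb}.

\section{Conclusions}

Table~\ref{tab} summarizes the results. A change of bonus brings \ucbvi{} within $O(\sqrt{\log^*S})$ of the minimax regret for large $T$. We have not closed this last gap, and our lower-order term is still quadratic in $S$. The constants of Theorem~\ref{thm:lb} are extremely small and were not optimized. Unlike~\cite{drago}, we report no experiments and make no claim about empirical performance.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& Factor multiplying $\sqrt{HSAT}$ & Other terms, up to logarithms\\
\midrule
Drago et al.~\cite{drago} & $24e\ln(5HSAT/\delta)$ & $H^2S^2A+H\sqrt T$\\
Lee and Oh~\cite{eqo} & $41\sqrt{\ln(24HSA/\delta)\ln(1+T/(SA))}$ & $HS^2A$\\
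Theorem~\ref{thm:ub} & $60\sqrt{\ln(40S/\delta)}$ & $HS^2A$\\
Theorem~\ref{thm:lb} (lower) & $c\sqrt{\ln(1/\delta)+\ln S/\log^*S}$ & --\\
\bottomrule
\end{tabular}
\caption{Regret at confidence $1-\delta$ with unrestricted initial states.}\label{tab}
\end{table}

\appendix

\section{Notation}\label{app:not}

Since $\Reg(K)\le HK$, Theorem~\ref{thm:ub} is trivial for $K\le420S^2AL^2$. We assume the opposite in Appendices~\ref{app:not}--\ref{app:ub}. Then
\[
\ell\ge\ln40,\qquad\sqrt\ell\ge1.92,\qquad L\ge\ell+\ln K,\qquad L\ge4.38,\qquad K\ge14000L.
\]
Write $z=(x,a)$ and $z_{k,h}=(x_{k,h},a_{k,h})$. For $f:\mathcal S\to\mathbb R$, let $Pf(z)$ and $\sigma(z,f)$ be its mean and standard deviation under $P(\cdot|z)$. The \emph{range} of $f$ is $\max f-\min f$. For each $z$ we draw in advance an i.i.d.\ sequence from $P(\cdot|z)$, whose $n$-th entry is revealed at the $n$-th visit to $z$. Let $\Ph^{(n)}(\cdot|z)$ be the empirical law of its first $n$ entries.

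\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D$ & $HT/(SA)$\\
$\Theta$ & $\sqrt{HSAT}=SA\sqrt D=KH^2/\sqrt D$\\
$\beta(t,s)$ & $2s\sqrt{(\ell+\ln_+(D/(ts^2)))/t}$ for real $t,s>0$, and $\beta(t,0)=0$\\
$\gamma$, $\psi(v)$ & $1/(40H)$, \ $v+\gamma v^2$\\
$\sigma_h(z)$ & $\sigma(z,V^*_{h+1})$\\
$\xi_{k,h}(z)$ & $(\Ph_k-P)V^*_{h+1}(z)$\\
$\Delta_{k,h}$ & $V_{k,h}-V^*_h$, with values in $[-H,H]$\\
$g_{k,h}$ & $V_h^*(x_{k,h})-Q_h^*(z_{k,h})\ge0$\\
$n_{k,h}$ & number of visits to $z_{k,h}$ up to and including step $(k,h)$\\
$\varepsilon_{k,h}$ & $P(\psi\circ\Delta_{k,h+1})(z_{k,h})-\psi(\Delta_{k,h+1}(x_{k,h+1}))$\\
\bottomrule
\end{tabular}
\end{center}

On $[-H,H]$, the slope of $\psi$ lies in $[0.95,1.05]$. The function $\beta$ is nonincreasing in $t$ and, since $\ell\ge1$, nondecreasing in $s$. It is subadditive in $s$, because $\beta(t,s)/s$ is nonincreasing in $s$.

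Step $(k,h)$ is \emph{fresh} if $n_{k,j}\le1.1N_k(z_{k,j})$ for all $j\le h$. This is known before $x_{k,h+1}$ is drawn, and it implies $N_k(z_{k,h})\ge1$. An episode is \emph{stale} if it has a step that is not fresh. Let $G_k$ be the sum of $g_{k,h}$ over the fresh steps of episode $k$, plus $H$ if the episode is stale.

Finally, we decompose the optimal values. Let $v_m=V^*_{H+1-m}$ be the optimal value with $m$ steps left. For $0\le i\le\lceil\log_{100}H\rceil$, cut $[0,H)$ into $q_i=100^i$ half-open intervals of equal length. Let $m_i(h)$ be the least integer in the interval containing $H-h$. Then $m_i(h)$ is nonincreasing in $h$, equals $0$ for $i=0$, and equals $H-h$ at the last level. Also, $0\le m_i(h)-m_{i-1}(h)\le\tau_i:=H/q_{i-1}$. Hence
\begin{equation}\label{eq:chain}
V^*_{h+1}=\sum_{i\ge1}f_{i,h},\qquad f_{i,h}=v_{m_i(h)}-v_{m_{i-1}(h)}.
\end{equation}
The partitions are nested, so $\mathcal F_i=\{f_{i,h}:h\in[H]\}$ has at most $q_i$ elements. Define
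\[
\underline s_i(z)^2=\frac1{q_i}\sum_{f\in\mathcal F_i}\sigma(z,f)^2,\qquad s_{i,h}(z)^2=\sigma(z,f_{i,h})^2+\underline s_i(z)^2,
\]
so that
\begin{equation}\label{eq:ratio}
\underline s_i(z)^2\le s_{i,h}(z)^2\le(q_i+1)\underline s_i(z)^2.
\end{equation}
Set $W_1=6.18KH^2$ and $W_i=12.4KH^2/q_{i-1}$ for $i\ge2$.

\section{High Probability Events}\label{app:ev}

Let $\Ev$ be the intersection of the following events:
\begin{align*}
\Ev_1&=\big\{\mathrm{KL}(\Ph^{(n)}(\cdot|z)\,\|\,P(\cdot|z))\le SL/n\ \text{ for all }z\text{ and }n\in[T]\big\},\\
\Ev_2&=\Big\{\textstyle\sum_{\text{fresh}}\big(\varepsilon_{k,h}-0.475\gamma\,\sigma(z_{k,h},\Delta_{k,h+1})^2\big)\le100HL\Big\},\\
\Ev_3&=\big\{0.98\,\Reg(K)\le\textstyle\sum_kG_k+100HL\big\},\\
\Ev_4&=\big\{\textstyle\sum_{k,h}s_{i,h}(z_{k,h})^2\le W_i\ \text{ for every level }i\ge1\big\}.
\end{align*}

\begin{lemma}\label{lem:event}
$\Prob(\Ev^c)\le\delta/(5T)$.
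\end{lemma}

\begin{proof}
We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

For $\Ev_1$ we use the mixture argument of~\cite{jonsson}. Fix $z$, with samples $y_1,y_2,\dots$, and average $\prod_{j\le n}p(y_j)/P(y_j|z)$ over $p$ uniform on the simplex. The result is a nonnegative supermartingale. By the Dirichlet integral, it is the reciprocal of $\binom{n+S-1}{S-1}C_n\prod_jP(y_j|z)$, where $C_n$ is the multinomial coefficient of the observed counts. Since $C_n\prod_j\Ph^{(n)}(y_j|z)\le1$, it is at least $(n+1)^{-(S-1)}e^{n\mathrm{KL}}$. As $\ln(T+1)\le L$, we get $\Prob(\Ev_1^c)\le SAe^{-L}$.

Let $\lambda=1/(100H)=0.4\gamma$, and write $\sigma=\sigma(z_{k,h},\Delta_{k,h+1})$. The martingale difference $\varepsilon_{k,h}$ is at most $2.1H$ and has conditional variance at most $1.05^2\sigma^2$. From $e^y\le1+y+y^2$ for $y\le1$, the conditional mean of $e^{\lambda\varepsilon_{k,h}}$ is at most $e^{0.475\lambda\gamma\sigma^2}$. Thus $\Prob(\Ev_2^c)\le e^{-L}$.

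Let $\E_k$ condition on the past and on $x_{k,1}$. The expected sum of the $g_{k,j}$ from stage $h$ onward is $V_h^*(x_{k,h})-V_h^{\pi_k}(x_{k,h})\le H$. Hence $\E_kG_k$ is at least the regret of episode $k$. Charge the extra $H$ to the first step that is not fresh. Then $G_k$ is a sum of nonnegative adapted terms, and from any stage the expected remainder, including the current term, is at most $2H$. Expanding the square gives $\E_kG_k^2\le4H\,\E_kG_k$. Therefore $\E_ke^{-\lambda G_k}\le1-0.98\lambda\E_kG_k$, and $\Prob(\Ev_3^c)\le e^{-L}$.

Fix a level $i$ and let $X=\sum_hs_{i,h}(z_{k,h})^2$. Apply Lemma~\ref{lem:var} below, which relies on no event, once to $m_i(\cdot),m_{i-1}(\cdot)$ and once to constant sequences for each $f\in\mathcal F_i$. It shows that the expected remainder of $X$ from any stage is at most $w$, where $w=6H^2$ for $i=1$ and $w=12.01H^2/q_{i-1}$ otherwise. Ordering the stages in the expansion of $X^p$ gives $\E_kX^p\le p!\,w^p$ (Khasminskii's argument). So $\E_ke^{X/(20w)}\le20/19$. With probability $1-e^{-L}$, the total over all episodes is then at most $20w(K\ln\frac{20}{19}+L)\le1.03Kw\le W_i$.

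There are at most $H$ levels, and $(SA+H+2)e^{-L}\le HSAe^{-L}=\delta/(5T)$.
\end{proof}

\section{Technical Lemmas}\label{app:lem}

\begin{lemma}[Deviations of the empirical model]\label{lem:dev}
Let $f$ have range at most $\tau$, and let $\sigma=\sigma(z,f)$.
\begin{enumerate}
\item[(a)] On $\Ev_1$, simultaneously for all such $f$, all $z$ and all $n\in[T]$,
\[
|(\Ph^{(n)}-P)f(z)|\le\sigma\sqrt{2SL/n}+\tau SL/(3n),
\]
and the standard deviation of $f$ under $\Ph^{(n)}(\cdot|z)$ is within $\tau\sqrt{SL/n}$ of $\sigma$.
\item[(b)] For deterministic $f$ and real $t>0$, let $U=U(z,f,t)$ be the least $u\ge0$ such that
\[
(\Ph^{(n)}-P)f(z)\le\sigma\sqrt{2u/t}+\tau u/(3t)\quad\text{for all integers }n\in[t,T].
\]
Then $U\le SL$ on $\Ev_1$, and $\E(\sqrt U-y)_+\le e^{-y^2}/(2y)$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's bound~\cite[Chapter~2]{blm}, for $0<\lambda<3/\tau$ the logarithmic moment generating function of $\pm(f-Pf)$ is at most $\phi(\lambda)=\lambda^2\sigma^2/(2-2\lambda\tau/3)$. Moreover, $\inf_\lambda(\phi(\lambda)+y)/\lambda=\sigma\sqrt{2y}+\tau y/3$.

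(a) As in~\cite{talebi}, the variational formula for $\mathrm{KL}$ gives $\lambda|(\Ph^{(n)}-P)f|\le\phi(\lambda)+\mathrm{KL}$, which proves the first claim. The standard deviation of $f$ under a law $p$ is the minimum of $\|\sqrt p\,(f-c)\|_2$ over $c\in[\min f,\max f]$. So the two standard deviations differ by at most $\tau\|\sqrt{\Ph^{(n)}}-\sqrt P\|_2\le\tau\sqrt{\mathrm{KL}}$.

(b) The first claim follows from (a). If $\sigma=0$, then $U=0$ almost surely. Otherwise, by Ville's inequality, with probability at least $1-e^{-u}$ we have $\lambda(\Ph^{(n)}-P)f\le\phi(\lambda)+u/n$ for all $n$. Bounding $u/n$ by $u/t$ and using the best $\lambda$ gives $\Prob(U>u)\le e^{-u}$. Finally, $\int_y^\infty e^{-v^2}dv\le e^{-y^2}/(2y)$.
\end{proof}

\begin{lemma}[Total variance of time-shifted values]\label{lem:var}
We have $0\le v_{m+1}-v_m\le1$. Let $m(\cdot),m'(\cdot)$ be nonincreasing sequences in $\{0,\dots,H-1\}$ with $0\le m(h)-m'(h)\le\tau$. Along the trajectory $z_h=(x_h,a_h)$ of any policy, started at any state and stage,
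\[
\E\sum_h\sigma(z_h,v_{m(h)})^2\le3H^2,\qquad\E\sum_h\sigma(z_h,v_{m(h)}-v_{m'(h)})^2\le6\tau H+\tau^2/4.
\]
\end{lemma}

\begin{proof}
We have $v_0\le v_1\le v_0+1$. The Bellman operator is the same at every stage, is monotone, and commutes with adding constants. This gives the first claim by induction. Consequently, for every action,
\begin{equation}\label{eq:super}
Pv_m(x,a)\le v_{m+1}(x)\le v_m(x)+1.
\end{equation}
Extend both sequences to $h=H+1$ by repeating their last value.

Let $f_h=H-v_{m(h)}$, so that $0\le f_h\le f_{h+1}\le H$. By~\eqref{eq:super}, $f_h(x_h)^2-(Pf_h(z_h))^2\le2H$. Thus
\[
\sigma(z_h,f_h)^2\le P(f_{h+1}^2)(z_h)-f_h(x_h)^2+2H.
\]
Taking expectations and telescoping gives the first bound.

Now let $f_h=v_{m(h)}-v_{m'(h)}-\tau/2$, so that $|f_h|\le\tau/2$. Let $e_h=1+v_{m(h)}(x_h)-Pv_{m(h)}(z_h)$, and define $e_h'$ in the same way from $m'$. Both are nonnegative by~\eqref{eq:super}. Since $v_{m(h)}\ge v_{m(h+1)}$, telescoping gives $\E\sum_he_h\le2H$, and likewise for $e'_h$. As $|f_h(x_h)-Pf_h(z_h)|\le e_h+e_h'$, we obtain
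\[
\sigma(z_h,f_h)^2\le P(f_{h+1}^2)(z_h)-f_h(x_h)^2+\tau\|f_{h+1}-f_h\|_\infty+\tau(e_h+e_h').
\]
The first two terms telescope in expectation to at most $\tau^2/4$. Also, $\sum_h\|f_{h+1}-f_h\|_\infty\le2H$ by the first claim. The second bound follows.
\end{proof}

\begin{lemma}[One Bellman update]\label{lem:step}
\textup{(a)} On $\Ev_1$, if $n=N_k(z)\ge1$ and $\Delta=\Delta_{k,h+1}$, then
\[
\Big|\widetilde Q_{k,h}(z)-Q_h^*(z)-P\Delta(z)-\xi_{k,h}(z)-\beta(n,\sigma_h(z))-\frac{164HSL}n\Big|\le\frac\gamma2\sigma(z,\Delta)^2+\frac{163HSL}n.
\]
\textup{(b)} If $|v|\le H$, $\|f\|_\infty\le H$, $u\ge0$ and $v\le Pf(z)+\frac\gamma2\sigma(z,f)^2+u$, then
\[
\psi(v)\le P(\psi\circ f)(z)+1.05u-0.475\gamma\,\sigma(z,f)^2.
\]
\end{lemma}

\begin{proof}
(a) The expression inside the absolute value equals $(\Ph_k-P)\Delta(z)+\beta(n,\widehat\sigma)-\beta(n,\sigma_h(z))$. Write $s=\sigma(z,\Delta)$. By Lemma~\ref{lem:dev}(a), $|\widehat\sigma-\sigma_h(z)|\le d:=s+H\sqrt{SL/n}$. By monotonicity and subadditivity, the two values of $\beta$ differ by at most $\beta(n,d)$. Since $nd^2\ge H^2$ and $\ell+\ln K\le L$, we have $\beta(n,d)\le2d\sqrt{L/n}$. Apply Lemma~\ref{lem:dev}(a) to $\Delta$ with $\tau=2H$ and use $S\ge2$. The total is at most $2s\sqrt{2SL/n}+3HSL/n$. Finally, $2s\sqrt{2SL/n}\le s^2/(80H)+160HSL/n$.

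(b) The slope bounds give $\psi(v)\le\psi(Pf)+1.05(\frac\gamma2\sigma(z,f)^2+u)$, and $\psi(Pf)=P(\psi\circ f)-\gamma\sigma(z,f)^2$.
\end{proof}

For a fresh step, with $z=z_{k,h}$ and $N=N_k(z)$, define
\[
u_{k,h}=\beta(N,\sigma_h(z))+\xi_{k,h}(z)_++327HSL/N.
\]

\begin{lemma}[Regret decomposition]\label{lem:dec}
On $\Ev$,
\[
\Reg(K)\le1.075\sum_k\big(-\Delta_{k,1}(x_{k,1})\big)_++1.13\sum_{\textup{fresh}}u_{k,h}+76HSAL.
\]
\end{lemma}

\begin{proof}
Consider a fresh step and let $v=\Delta_{k,h}(x_{k,h})+g_{k,h}$. As $\pi_k$ is greedy, $v=Q_{k,h}(z_{k,h})-Q^*_h(z_{k,h})\in[-H,H]$. Since $Q_{k,h}\le\widetilde Q_{k,h}$, part (a) of Lemma~\ref{lem:step} lets us apply part (b) with $f=\Delta_{k,h+1}$ and $u=u_{k,h}$. Together with $\psi(v)\ge\psi(\Delta_{k,h}(x_{k,h}))+0.95g_{k,h}$, this gives
\begin{align*}
0.95g_{k,h}\le{}&\psi(\Delta_{k,h+1}(x_{k,h+1}))-\psi(\Delta_{k,h}(x_{k,h}))+1.05u_{k,h}\\
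&+\varepsilon_{k,h}-0.475\gamma\,\sigma(z_{k,h},\Delta_{k,h+1})^2.
\end{align*}
The fresh steps form an initial segment of the episode, so the $\psi$ terms telescope. The initial one contributes at most $(-\Delta_{k,1}(x_{k,1}))_+$, because $\psi(y)\ge y$. The final one is at most $1.025H$ in a stale episode and is zero otherwise.

In a stale episode, $N_{k+1}(z)>1.1N_k(z)$ for some $z$. So there are at most $SA(1+\ln T/\ln1.1)\le11SAL$ stale episodes. On $\Ev_2$, therefore,
\[
0.95\sum_kG_k\le\sum_k(-\Delta_{k,1}(x_{k,1}))_++1.05\sum_{\text{fresh}}u_{k,h}+(1.025+0.95)\,11HSAL+100HL.
\]
Substitute this in $\Ev_3$ and use $SA\ge4$.
\end{proof}

\begin{lemma}[Summation of bonuses and model errors]\label{lem:sum}
There is a random variable $X_1\ge0$ with $\E X_1\le0.145\,\delta\Theta$ such that, on $\Ev$,
\[
\sum_{\textup{fresh}}u_{k,h}\le49.4\,\Theta\sqrt\ell+5.04\,\Theta+X_1+361HS^2AL^2.
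\]
\end{lemma}

\begin{proof}
Let $\ell_i=\ell+\ln q_i$ and $\theta_i=5\cdot10^{1-i}\sqrt D$. Each $f\in\mathcal F_i$ has range at most $\tau_i$ by Lemma~\ref{lem:var}. For $n\ge1$, put $t=n/1.1$ and $\sigma=\sigma(z,f)$, and define
\[
Y_{i,z,f,n}=\Big(\sigma\sqrt{2U(z,f,t)/t}-\sigma\sqrt{2\ell_i/t}-\sigma^2/\theta_i\Big)_+.
\]
Let $X_1$ be the sum of all these variables. They vanish if $\sigma=0$. Otherwise, Lemma~\ref{lem:dev}(b) with $y=\sqrt{\ell_i}+\sigma\sqrt{t/2}/\theta_i$ gives
\[
\sum_n\E Y_{i,z,f,n}\le\frac{1.1e^{-\ell_i}}{2\sqrt\ell}\int_0^\infty\sigma\sqrt{2/t}\;e^{-t\sigma^2/(2\theta_i^2)}dt=\frac{1.1\sqrt\pi\,\theta_ie^{-\ell_i}}{\sqrt\ell}\le\frac{1.02\,\theta_ie^{-\ell}}{q_i}.
\]
Summing over $f,z,i$ and using $e^{-\ell}\le\delta/40$ yields $\E X_1\le0.145\,\delta\Theta$.

At a fresh step, write $z=z_{k,h}$, $n=n_{k,h}$, $t=n/1.1\le N_k(z)$ and $s_i=s_{i,h}(z)$. By~\eqref{eq:chain}, $\sigma_h(z)\le\sum_is_i$. The properties of $\beta$ and Lemma~\ref{lem:dev}(b) give
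\begin{align*}
\beta(N_k(z),\sigma_h(z))&\le\sum_i\Big[2s_i\sqrt{\ell_i/t}+2s_i\sqrt{t^{-1}\ln_+(D/(q_its_i^2))}\Big],\\
\xi_{k,h}(z)_+&\le\sum_i\Big[s_i\sqrt{2\ell_i/t}+s_i^2/\theta_i+Y_{i,z,f_{i,h},n}+\tau_iSL/(3t)\Big].
\end{align*}
Each pair $(z,n)$ occurs at most once, so the $Y$ terms add up to at most $X_1$. We bound the four remaining kinds of terms. In the first two we may ignore pairs with $\underline s_i(z)=0$, by~\eqref{eq:ratio}.

\emph{Terms $s_i\sqrt{\ell_i/t}$.} Fix $i,z$ and $\theta>0$. Let $\underline s=\underline s_i(z)$ and $\bar s=\sqrt{q_i+1}\,\underline s$. The function $\varphi(y)=\max_{s\in[\underline s,\bar s]}(s/\sqrt y-s^2/(2\theta))_+$ is nonincreasing and vanishes for $y>4\theta^2/\underline s^2$. Splitting at $\theta^2/\bar s^2$ and $\theta^2/\underline s^2$, we find
\[
\int_0^\infty\varphi(y)\,dy=\frac{3\theta}2+\frac\theta2\ln(q_i+1)+\frac\theta2.
\]
By~\eqref{eq:ratio}, $s_i/\sqrt n\le s_i^2/(2\theta)+\varphi(n)$. Summing, using $\Ev_4$ and optimizing $\theta$ gives
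\[
\sum_{\text{fresh}}\frac{s_i}{\sqrt n}\le\sqrt{SAW_i(4+\ln(q_i+1))}.
\]
We have $\ell_i\le(1+1.25i)\ell$ and $4+\ln(q_i+1)\le4.01+4.61i$. For $i\ge2$, $(1+1.25i)(4.01+4.61i)\le11.6i^2$. These terms thus contribute at most
\[
(2+\sqrt2)\sqrt{1.1}\,\Big(\sqrt{2.25\cdot8.62\cdot6.18}+12\sum_{i\ge2}i\,10^{1-i}\Big)\Theta\sqrt\ell\le49.4\,\Theta\sqrt\ell.
\]

\emph{Terms with $\ln_+$.} For fixed $i,z$, they vanish when $t>D/(q_i\underline s^2)$. Otherwise, by $\ln y\le(2/e)\sqrt y$, they are at most $2\sqrt{2/e}\,\bar s^{1/2}(D/q_i)^{1/4}t^{-3/4}$. Comparing with an integral, their sum over $n$ is at most
\[
8.8\sqrt{2/e}\,(q_i+1)^{1/4}\sqrt{D/q_i}\le7.6\,q_i^{-1/4}\sqrt D.
\]
The total over $z$ and $i$ is at most $7.6\,\Theta/(\sqrt{10}-1)\le3.52\,\Theta$.

\emph{Terms $s_i^2/\theta_i$.} They add up to at most $\sum_iW_i/\theta_i\le1.52\,\Theta$.

\emph{Terms in $1/t$.} We have $\sum_i\tau_i\le1.02H$ and $\sum_{\text{fresh}}1/t\le1.1SA(1+\ln T)\le1.1SAL$. Together with the last term of $u_{k,h}$, they contribute at most $1.1\cdot327.34\,HS^2AL^2\le361HS^2AL^2$.
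\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

The bonus does not guarantee optimism, so we first bound the total underestimation. This is the only place where $S_0$ is needed.

\begin{lemma}[Underestimation at the initial states]\label{lem:opt}
There is a random variable $X_2\ge0$ with $\E X_2\le0.015\,\delta\Theta$ such that, on $\Ev_1$,
\[
\sum_k\big(-\Delta_{k,1}(x_{k,1})\big)_+\le1.05\big(0.36\,\Theta\sqrt\ell+X_2+HS^2AL/12\big).
\]
\end{lemma}

\begin{proof}
For a state $x$ and a stage $h$, let $z=(x,\pi^*(x,h))$ and $\sigma=\sigma_h(z)$. Set $Z_{H+1}=0$ and
\[
\zeta_h(x)=\max_{n\in[T]}\Big((P-\Ph^{(n)})V^*_{h+1}(z)-\beta(n,\sigma)-\frac{HSL}n\Big)_+,\qquad Z_h(x)=\zeta_h(x)+PZ_{h+1}(z).
\]
We claim that $\psi(Q_h^*(z)-Q_{k,h}(z))\le1.05Z_h(x)$ for all $k,h,x$. Since $-\Delta_{k,h}(x)\le Q_h^*(z)-Q_{k,h}(z)$, the claim at $(k,h)$ implies
\begin{equation}\label{eq:under}
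-\Delta_{k,h}(x)\le\psi(-\Delta_{k,h}(x))\le1.05Z_h(x).
\end{equation}
We use induction forward in $k$ and backward in $h$. For $k=0$, the left side of the claim is nonpositive. If $Q_{k,h}(z)=Q_{k-1,h}(z)$, which includes the case $N_k(z)=0$, the claim is inherited. Otherwise $Q_{k,h}(z)=\widetilde Q_{k,h}(z)$, and Lemma~\ref{lem:step}(a) gives
\[
Q_h^*(z)-Q_{k,h}(z)\le P(-\Delta_{k,h+1})(z)+\tfrac\gamma2\sigma(z,\Delta_{k,h+1})^2+\zeta_h(x).
\]
Lemma~\ref{lem:step}(b) and~\eqref{eq:under} at stage $h+1$, which is trivial for $h=H$, complete the induction.

Next we bound $\zeta_h(x)$, which vanishes if $\sigma=0$. For $j\ge0$, let
\[
t_j=2^{-j}D/\sigma^2,\qquad U_j=U(z,-V^*_{h+1},t_j),\qquad\ell'_j=\ell+(j-1)_+\ln2,
\]
where $U_j$ is defined with $\tau=H$. Suppose $t_j\le n<2t_j$ with $j\ge1$. Then $\beta(n,\sigma)\ge\sigma\sqrt{2\ell'_j/t_j}$ and $HU_j/(3t_j)\le HSL/n$. For $n\ge t_0$ we use only the definition of $U_0$ and $U_0\le SL$. Altogether,
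\[
\zeta_h(x)\le\sigma^2\Big(\sqrt{2\ell/D}+\frac{HSL}{3D}+\sqrt{2/D}\,J_h(x)\Big),\qquad J_h(x)=\sum_{j\ge0}2^{j/2}\Big(\sqrt{U_j}-\sqrt{\ell'_j}\Big)_+.
\]
Put $J_h(x)=0$ if $\sigma=0$. By Lemma~\ref{lem:dev}(b),
\[
\E J_h(x)\le\frac{e^{-\ell}}{2\sqrt\ell}\Big(1+2\sum_{j\ge1}2^{-j/2}\Big)\le1.52e^{-\ell}.
\]

Let $d^x_h(y)$ be the probability that $\pi^*$, started at $x$, is in state $y$ at stage $h$. Then $Z_1(x)=\sum_{h,y}d_h^x(y)\zeta_h(y)$. The weights $w_h^x(y)=d_h^x(y)\,\sigma_h(y,\pi^*(y,h))^2$ are deterministic. By the law of total variance, their sum over $(h,y)$ is the variance of the return, which is at most $H^2/4$. Define
\[
X_2=\sqrt{2/D}\,\sum_k\sum_{x\in\mathcal S_k}\sum_{h,y}w_h^x(y)J_h(y).
\]
Then $\E X_2\le\frac{\sqrt2}4\Theta\cdot1.52\,S_0e^{-\ell}\le0.015\,\delta\Theta$. However the states $x_{k,1}\in\mathcal S_k$ are chosen,
\[
\sum_kZ_1(x_{k,1})\le\tfrac{\sqrt2}4\Theta\sqrt\ell+HS^2AL/12+X_2.
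\]
The lemma follows from~\eqref{eq:under}.
\end{proof}

We now insert Lemmas~\ref{lem:sum} and~\ref{lem:opt} into Lemma~\ref{lem:dec}. Since $1.075\cdot1.05\le1.13$ and $SL\ge8.76$, on $\Ev$ we have
\[
\Reg(K)\le1.13\big(49.76\,\Theta\sqrt\ell+5.04\,\Theta+X_1+X_2\big)+417HS^2AL^2.
\]
Here $\E[X_1+X_2]\le0.16\,\delta\Theta$. By Markov's inequality, $X_1+X_2\le0.32\,\Theta$ with probability at least $1-\delta/2$. As $1.13\,(49.76+5.36/1.92)<60$, Lemma~\ref{lem:event} yields the high-probability bound. For the second claim, take expectations in the display and note that $\Ev^c$ contributes at most $T\,\Prob(\Ev^c)\le1/5$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

The notation of this appendix is independent of that of the previous ones.

\paragraph{Building blocks.}
Our MDPs have two absorbing states: a \emph{good} one with reward $1$ and a \emph{bad} one with reward $0$. All other rewards are $0$, and unspecified transitions lead to the bad state. An \emph{arm} is a state-action pair that leads to the good state with probability $1/2$, or $1/2+\alpha$ if the arm is \emph{special}, and to the bad state otherwise. Here $0<\alpha\le1/4$.

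A deterministic $A$-ary tree with $s\ge2$ exits, each reached after exactly $\lceil\log_As\rceil$ actions, needs $\sum_{j=1}^{\lceil\log_As\rceil}\lceil s/A^j\rceil\le2s$ states. A \emph{group} is such a tree followed by $s$ states whose actions are all arms. It has $m=sA$ arms and at most $3s$ states.

In each construction below, every arm is pulled at the same stage, which is at most $\log_AS+3\le H/2$. So an episode has regret at least $\alpha H/2$ whenever a special arm is reachable and none is pulled.

For a sequence of fair coins, let $\Lambda_j$ be the likelihood ratio of mean $1/2+\alpha$ against mean $1/2$ after $j$ tosses. Then $1/\Lambda_j$ is a submartingale with mean $(1-4\alpha^2)^{-j}\le e^{5j\alpha^2}$. By Doob's inequality, for all $n,y>0$,
\begin{equation}\label{eq:lr}
\Prob\big(\min_{j\le n}\Lambda_j<e^{-5n\alpha^2}/y\big)\le1/y.
\end{equation}

\paragraph{The term $\ln(1/\delta)$.}
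This part is a standard change of measure. Let $\delta<1/64$. Use one group with $s=\lfloor(S-2)/3\rfloor\ge\max\{4,S/4\}$, and always start at its root. Let $n=4K/m\le K/2$ and $\alpha=\min\{1/4,\sqrt{\ln(1/\delta)/(10n)}\}$.

If no arm is special, some arm $i$ is pulled at most $K/m$ times in expectation. By Markov's inequality and~\eqref{eq:lr}, with probability at least $1/2$ it is pulled fewer than $n$ times and has likelihood ratio at least $\sqrt\delta/4$. If instead $i$ is special, it is therefore pulled fewer than $n$ times with probability at least $\sqrt\delta/8>\delta$. On that event,
\begin{equation}\label{eq:lb1}
\Reg(K)\ge\frac{\alpha T}4\ge\frac14\min\Big\{\frac T4,\sqrt{HSAT\ln(1/\delta)/160}\Big\}.
\end{equation}

\paragraph{An auxiliary game.}
Set
\[
B=\lceil e^{214}\rceil,\qquad\eta=\frac1{2B^2},\qquad r=\log^*S_0,\qquad p=\Big\lfloor\frac{\ln S_0}{(2r+4)\ln B}\Big\rfloor.
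\]
Assume for now that $p\ge1$, which implies $r\ge2$. We use $G=B^p$ groups, each with $s=\lfloor S/(6G)\rfloor$. Note that $G^{2r+4}\le S_0\le S$. The total number of arms $M=Gm$ lies in $[SA/12,SA]$, and $m\ge G^7/6\ge168/\eta$. Let
\[
n=\lceil20K/M\rceil\le21K/M,\qquad\alpha=\min\{1/4,\sqrt{p/n}\}.
\]

Define a decreasing law $\mu$ on $[r]$ by $\mu(j)=\tw(j)^{-2}$ for $2\le j\le r$, with the remaining mass on $1$. Since $\ln\tw(j+1)=\tw(j)\ln2$, it satisfies
\begin{equation}\label{eq:mu}
\sum_jj^2\mu(j)\le2,\qquad\sum_{j<r}\mu(j)\ln\frac{\mu(j)}{\mu(j+1)}\le\ln16+\sum_{j\ge2}\frac{2\ln2}{\tw(j)}\le4,\qquad\mu(r)\le\frac1{S_0^2}.
\end{equation}

Identify the groups with the leaves of an abstract complete $B$-ary tree of height $p$. A leaf counts as lying below itself. Independently, each group is \emph{marked} with probability $1/20$. A marked group has one special arm, chosen uniformly, and an unmarked group has none. Each node $v$ of the tree, leaves included, receives an independent \emph{cap} $\kappa_v\sim\mu$. The player sees none of this.

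A marked group is \emph{alive} until it is \emph{exposed}. The \emph{record} lists, in order, the exposures, the player's moves and their outcomes. It is all that the player observes. The nodes are processed in a fixed order, children before parents. At node $v$:
\begin{enumerate}
\item Let $j_v$ be the number of alive groups below $v$. A uniformly random set of $(j_v-\kappa_v)_+$ of them is exposed.
\item Rounds are played as long as the conditional probability, given the record, that some group below $v$ is alive exceeds $\eta$. In a round, the player passes or pulls an arm of an unexposed group below $v$. When a special arm is pulled for the $n$-th time in the game, its group is exposed.
\item Once that probability is at most $\eta$, node $v$ is \emph{finished}.
\end{enumerate}
The game stops when the root is finished or when round $K+1$ would start. We set $j_v=0$ for nodes that are never reached. The probability in step~2 is the same function of the record for every player, because the player's move probabilities cancel in Bayes' formula.

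\begin{lemma}[The game lasts]\label{lem:game}
For every player, the event $F$ that the root is finished has probability at most $1/2$.
\end{lemma}

\begin{proof}
We may assume that the player is deterministic. We first show that $\E j_v\le1$ for every $v$. This is clear for leaves. Whether and when a node $w$ is finished is determined by the record. So the probability that $w$ is finished while some group below it is alive is at most $\eta$. At that time, at most $\kappa_w$ groups below $w$ are alive. Summing over the children of an internal node $v$, Cauchy--Schwarz and~\eqref{eq:mu} give $\E j_v\le B\sqrt{2\eta}=1$.

Let $\omega$ consist of the set of special arms, the caps and the final record. It determines every $j_v$. For an arm $i$, let $\mathcal P_i$ be the set of the $p+1$ nodes that its group lies below. Call $i$ \emph{eligible} in $\omega$ if:
\begin{enumerate}
\item[(i)] its group is unmarked;
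\item[(ii)] it is pulled fewer than $n$ times;
\item[(iii)] the likelihood ratio of its outcomes is at least $e^{-5p}/20$;
\item[(iv)] $\kappa_v<r$ for all $v\in\mathcal P_i$;
\item[(v)] $\sum_{v\in\mathcal P_i}\big(j_v+\ln\frac{\mu(\kappa_v)}{\mu(\kappa_v+1)}\big)\le200p$, where the logarithm is read as $0$ if $\kappa_v=r$.
\end{enumerate}
Take $i$ uniform and independent of $\omega$. Each condition is the first one to fail with probability at most $1/20$. For (i) this is the marking probability. For (ii) it follows from $K/(Mn)\le1/20$. For (iii) it follows from~\eqref{eq:lr} and $n\alpha^2\le p$. For (iv) it follows from $(p+1)/S_0^2\le1/20$. For (v) it is Markov's inequality, as the sum is nonnegative with mean at most $5(p+1)\le10p$. Hence
\begin{equation}\label{eq:elig}
\sum_i\Prob(F,\ i\text{ eligible})\ge M\big(\Prob(F)-1/4\big).
\end{equation}

Let $\omega\in F$ and let $i$ be eligible. Define $\omega^i$ by making $i$ special, raising $\kappa_v$ by one for each $v\in\mathcal P_i$, and keeping the record. For fixed $i$, this map is injective. The ratio $\Prob(\omega^i)/\Prob(\omega)$ is the product of the following factors.
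\begin{itemize}
\item The new special arm gives $1/(19m)$.
\item The caps give $\prod_{v\in\mathcal P_i}\mu(\kappa_v+1)/\mu(\kappa_v)$.
\item At each $v\in\mathcal P_i$, both $j_v$ and $\kappa_v$ grow by one, so step~1 exposes the same number $d=(j_v-\kappa_v)_+$ of groups. The probability of the recorded set changes by the factor $\binom{j_v}d/\binom{j_v+1}d\ge1/(j_v+1)\ge e^{-j_v}$.
\item The outcomes of arm $i$ give their likelihood ratio.
\end{itemize}
Nothing else changes. By (ii), the pulls of $i$ cause no exposure, and the moves and stopping decisions are functions of the record. By (iii) and (v), therefore, $\Prob(\omega^i)\ge e^{-205p}\,\Prob(\omega)/(380m)$.

In $\omega^i$ the root is finished, $i$ is special, and its group is still alive. On $F$, the number of arms with these properties is at most the cap of the root, whose mean is at most $2$. Summing over $i$ and $\omega$ and using~\eqref{eq:elig}, we obtain
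\[
2\ge\frac{Ge^{-205p}}{380}\big(\Prob(F)-1/4\big).
\]
Since $Ge^{-205p}\ge e^9>3040$, it follows that $\Prob(F)\le1/2$.
\end{proof}

Let $Y\le K$ count the rounds that start with an alive group below the current node. By step~2 and Lemma~\ref{lem:game}, $\E Y\ge\eta K/2$, so $\Prob(Y\ge\eta K/4)\ge\eta/4$. Special arms are pulled at most $Gn\le21K/m\le\eta K/8$ times in total. Thus, with probability at least $\eta/4$, there are at least $\eta K/8$ rounds in which a special arm is available and none is pulled.

\paragraph{Embedding the game in a fixed MDP.}
Draw the marks, special arms and caps. Consider all pairs $(v,\Gamma)$, where $v$ is a node and $\Gamma$ is a set of at most $r$ groups. There are at most $2G(G+1)^r$ of them. Create as many \emph{routers}, each a deterministic tree with $G$ exits indexed by the groups. Assign routers to pairs by a uniformly random bijection.

In the router of $(v,\Gamma)$, exit $g$ leads to the root of group $g$ if $g$ lies below $v$ and is either unmarked or in $\Gamma$. Otherwise it leads to the bad state. The routers use at most $4G^2(G+1)^r\le G^{2r+3}\le S_0/4$ states, and the groups use at most $S/2$. We pad with unused states to reach $S$. Arms are pulled at stage $\lceil\log_AG\rceil+\lceil\log_As\rceil+1\le\log_AS+3$. The MDP is now fixed.

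The environment runs the game, one round per episode. At node $v$, it starts the episode at the root of the router of $(v,\Gamma)$, where $\Gamma$ is the set of alive groups below $v$. This router exists because $|\Gamma|\le\kappa_v\le r$. If the game stops early, the remaining episodes start in the bad state. All initial states lie in a fixed set of size at most $S_0$.

It remains to check that the learner finds out nothing beyond the record. The open exits of the current router are exactly the unexposed groups below $v$, which the record determines. The pair $(v,\Gamma)$ changes exactly when $v$ changes or a group below $v$ is exposed, and it never returns to an earlier value. Reveal the bijection only when needed. Then each new pair receives a uniformly random unused router, whatever the special arms, the caps and the past are. So the learner's observations can be generated from the record and an independent random ordering of the routers. The learner is therefore a randomized player of the game.

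It follows that, with probability at least $\eta/4$,
\begin{equation}\label{eq:lb2}
\Reg(K)\ge\frac{\eta\alpha T}{16}\ge\frac\eta{16}\min\Big\{\frac T4,\sqrt{HSATp/252}\Big\}.
\end{equation}
By averaging, this also holds for some fixed choice of the special arms, the caps and the bijection, that is, for one MDP and one rule for the initial states.

\paragraph{Combining the bounds.}
Let $\delta_0=\eta/8$. If $p=0$, then $\ln S_0/\log^*S_0\le6\ln B$, and~\eqref{eq:lb1} proves the theorem. If $p\ge1$, then $p\ge\ln S_0/(12\ln B\,\log^*S_0)$, and we use whichever of~\eqref{eq:lb1} and~\eqref{eq:lb2} is larger. \qed

\end{document}
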